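# AVERAGING OVER CONVEX WINDOWS: RIDGE SPACES, COMBS AND FURSTENBERG SETS

Claude

*Autonomous unpublished manuscript*

Wavelet, ridgelet and curvelet estimators all look for significant averages of the data over convex windows. Candès [*Ann. Statist.* **31** (2003) 1561–1599] showed that, under squared error, strips suffice for nearly optimal estimation over ridge spaces. We ask what convex windows of all shapes, used together, achieve under $L_r$ loss, and we find the exact rate exponent in the plane.

Convex windows are optimal for small $r$, lose a power of the noise level on a bounded interval of $r$, and become optimal again beyond it. For superpositions of straight edges, the interval is $5/2<r<7/2$. The loss is caused by a modulated Dirac comb. That nothing is worse follows from an interpolation inequality with sharp exponents, which we derive from the Furstenberg set theorem of Ren and Wang.

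*Key words and phrases.* Nonparametric regression, ridgelets, multiscale estimation, interpolation inequalities, wave packets, Furstenberg sets.

**1. Introduction.** Suppose that a function $f$, supported in $Q=[0,1]^2$, is observed in white noise,

$$Y(dx)=f(x)\,dx+\varepsilon W(dx),\qquad x\in Q.$$

An elementary way to learn about $f$ is to choose a window $A$ and compare $Y(A)$ with its standard deviation $\varepsilon|A|^{1/2}$.

1.1. *Balls, strips and other windows.* Many estimators differ mainly in their windows. Kernel and wavelet methods use balls, ridgelets use strips, and localized ridgelets and curvelets use the shapes in between. Candès (2003) identified the classes to which strips are suited, the ridge spaces $R^s_{p,q}$, and proved that ridgelet thresholding is nearly minimax over them in $L_2$. His leading example is the class $\mathcal S_{\mathrm H}$ of superpositions of smooth functions cut along straight lines.

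1.2. *The problem.* Over Besov classes, the windows that work in $L_2$ work in every $L_r$ [Donoho, Johnstone, Kerkyacharian and Picard (1995)]. Ridges, however, cross one another. Many weak ridges can add up on a small set, which matters little in $L_2$ and much more in $L_r$ for $r>2$. *Does some convex window always reveal such an accumulation, whenever it is large enough to affect the rate?*

The answer changes twice as $r$ grows. Over $\mathcal S_{\mathrm H}$, the best $L_r$ error is $\varepsilon^{e+o(1)}$, with $e$ as follows.

| | $2\le r\le\frac52$ | $\frac52\le r\le\frac{10}3$ | $\frac{10}3\le r\le\frac72$ | $\frac72\le r<\infty$ |
|---|---|---|---|---|
| All estimators | $3/5$ | $3/5$ | $2/r$ | $2/r$ |
| Convex windows | $3/5$ | $1/2+1/(4r)$ | $1/2+1/(4r)$ | $2/r$ |

1.3. *Earlier work.* The risk bounds of Candès (2003), and those of Parhi and Nowak (2023) for ReLU networks, concern squared error. Bounding the risk of a multiscale estimator through an interpolation inequality goes back to Nemirovski (1985). The closest statistical work is that of del Álamo, Li and Munk (2021), who treat bounded variation with isotropic windows, using an inequality of Cohen, Dahmen, Daubechies and DeVore (2003). We follow their general plan, but need a different inequality.

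Our main external tool is the theorem of Ren and Wang (2023). We use it with the multiscale method of Orponen and Shmerkin (2023), in the phase-space boxes of Cohen, Pohoata and Zakharov (2025). Wang and Wu (2024) combined Furstenberg estimates with wave packets in restriction theory, and their two-ends inequality is a relative of our Theorem 5.1.

1.4. *Overview.* Section 2 gives the definitions. Section 3 states the main theorem and reduces it to an interpolation inequality, which Section 4 reduces to a bound on level sets. Section 5 derives that bound from an incidence theorem, proved in the Appendix.

**2. Ridge spaces and windows.** We write $A\lesssim B$ for $A\le CB$. At a scale $\delta$, we write $A\lessapprox B$ if $A\le C_\eta\delta^{-\eta}B$ for every $\eta>0$, and $A\approx B$ if this holds both ways. Throughout,

$$1\le p<2,\qquad 2\le r\le\infty,\qquad \kappa=1/p-1/2,\qquad \rho=1/2-1/r.$$

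2.1. *Ridge spaces.* Let $Rf(u,t)$ be the Radon transform, a function on $S^1\times\mathbb R$. Let $(\Delta_j)_{j\ge0}$ be a radial Littlewood–Paley decomposition, with $\Delta_j$ supported in $2^{j-1}\le|\xi|\le2^{j+1}$ for $j\ge1$. We use the dyadic form of the ridge norm,

$$\|f\|_{R^s_{p,q}}=\big\|\big(2^{j(s+1/2)}\|R\Delta_jf\|_p\big)_{j\ge0}\big\|_{\ell_q}.$$

The class $\mathcal F$ is a ball in this norm of square integrable functions supported in $Q$.

Let $V(g)$ be the infimum of the total variations of measures $\sigma$ on half-planes such that $g=\int1_H\,d\sigma(H)$. Note that $\|g\|_\infty\le V(g)$.

For $j\ge1$, Radon inversion gives $\Delta_jf=S_jR\Delta_jf$, where

$$S_jG(x)=\iint 2^{2j}\psi\big(2^j(u\cdot x-t)\big)G(u,t)\,dt\,du$$

and $\hat\psi$ is smooth with compact support away from zero. We have

$$\begin{aligned}
\|S_jG\|_2&\lesssim2^{j/2}\|G\|_2, & \|S_jG\|_\infty&\lesssim2^{j(1+1/p)}\|G\|_p,\\
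\|S_jG\|_{L_2(Q)}&\lesssim2^{3j/2}\|G\|_1, & V(S_jG)&\lesssim2^{2j}\|G\|_1.
\end{aligned}\tag{2.1}$$

These follow, in order, from Plancherel's theorem, Hölder's inequality, Minkowski's inequality and the identity $\psi(t)=\int\psi'(b)1_{\{t>b\}}\,db$.

2.2. *Window norms.* Put

$$\|h\|_*=\sup_{A\text{ convex}}|A|^{-1/2}\Big|\int_Ah\Big|,$$

and let $\|h\|_\diamond$ be the same supremum over parallelograms. For comparison we also need nonconvex windows. A *committee of order $n$* is the set of points lying in at least $k$ of $n$ given half-planes, for some $k$. Let $\|h\|_\#$ be the supremum of $(n|A|)^{-1/2}|\int_Ah|$ over all $n$ and all committees $A$ of order $n$ and finite area. Then $\|h\|_\diamond\le2\|h\|_\#$. These norms and $V$ are translation invariant, so convolution with an integrable kernel is bounded for each of them.

If $\phi$ is a Schwartz function and $\Lambda$ is an invertible affine map, then

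$$|\langle h,\phi\circ\Lambda\rangle|\le C_\phi|\det\Lambda|^{-1/2}\|h\|_\diamond.\tag{2.2}$$

Indeed, $\phi=\int\operatorname{sgn}(z_1z_2)\,\partial_1\partial_2\phi(z)1_{[0,z]}\,dz$ almost everywhere, where $[0,z]$ is the rectangle with opposite corners $0$ and $z$. In particular, for $h$ supported in $Q$,

$$\|\Delta_jh\|_\infty\lesssim2^j\|h\|_\diamond,\qquad \|R\Delta_jh\|_\infty\lesssim2^{j/2}\|h\|_\diamond.\tag{2.3}$$

2.3. *Window rules.* We consider all procedures that report nothing when no convex window can see anything.

DEFINITION 2.1. An estimator is a *window rule* if $P_f(\hat f=0)\ge1/2$ whenever $f$ is supported in $[1/4,3/4]^2$ and $\|f\|_*\le\varepsilon/\log(1/\varepsilon)$.

For example, take $n$ kernels of unit norm, with $n$ a power of $1/\varepsilon$, satisfying $|\langle f,\phi\rangle|\le C\|f\|_*$ for such $f$. By (2.2), smooth wavelets, ridgelets, localized ridgelets and curvelets qualify. For small $\varepsilon$, a union bound shows that any estimator which vanishes when all $n$ empirical coefficients are below $\varepsilon\sqrt{2\log n}$ is a window rule. This covers thresholding, matching pursuit, the lasso and the Dantzig selector over unions of these systems, tuned at or above the universal threshold.

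**3. A minimax theorem for window rules.** For $s>2\kappa$, define

$$\alpha_0=\max\Big\{\frac1{s+1},\ \frac{\rho}{s-2\kappa},\ \frac{2\rho}{s-\kappa}\Big\},\qquad
\alpha=\max\Big\{\alpha_0,\ \frac{3+2\rho}{4s+3-2\kappa}\Big\}.$$

We assume $\alpha_0<1$, which implies $\alpha<1$.

THEOREM 3.1. *Let $1\le q\le\infty$. As $\varepsilon\to0$:*

(i) *the best risk among window rules is*

$$\inf_{\hat f\text{ window rule}}\ \sup_{\mathcal F}E\|\hat f-f\|_r^2=\varepsilon^{2(1-\alpha)+o(1)};$$

(ii) *the best risk among all estimators is $\varepsilon^{2(1-\alpha_0)+o(1)}$.*

*In each case, the upper bound is attained by an estimator that does not depend on $r$.*

Part (i) is the main result, and part (ii) is its benchmark. Comparing the fractions, window rules have a suboptimal exponent exactly when

$$\frac{s-2\kappa}{2s+2}<\rho<\min\Big\{\frac{3(s-\kappa)}{6s+6-2\kappa},\ \frac{3(s-2\kappa)}{2s+3+2\kappa}\Big\}.$$

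This is always a nonempty bounded interval of $r$, beginning at $p(s+1)$. The class $\mathcal S_{\mathrm H}$ lies between balls of $R^{3/2}_{1,1}$ and $R^{3/2}_{1,\infty}$ [Candès (2003), (5.5)], which gives the table in the Introduction. For $p=1$ and $s=5/2$, the indices associated with ReLU networks, the interval is $7/2<r<5$.

The upper bounds rest on the following inequalities.

THEOREM 3.2. *For $h\in L_2$ supported in $Q$,*

$$\|h\|_r\le C_a\|h\|_\diamond^{1-a}\|h\|_{R^s_{p,\infty}}^a\qquad(\alpha<a\le1),\tag{3.1}$$

$$\|h\|_r\le C_a\|h\|_\#^{1-a}\|h\|_{R^s_{p,\infty}}^a\qquad(\alpha_0<a\le1).\tag{3.2}$$

3.1. *Lower bounds.* The minimax risk in $L_2$ is at least $c\varepsilon^{2s/(s+1)}$ [Candès (2003), Theorem 5.1]. This accounts for the term $1/(s+1)$.

The other terms come from three examples. Move the origin to the center of $Q$. Fix a smooth $\chi\ge0$, supported in $[-1/4,1/4]$ and equal to $1$ near $0$, and put $D(t)=\sum_{k\in\mathbb Z}\chi((t-k\sqrt\delta)/\delta)$.

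| | $h(x)$ | $\Vert h\Vert_r\asymp$ | $\Vert h\Vert_*\lesssim$ | $\Vert Rh\Vert_1\lesssim$ |
|---|---|---|---|---|
| Point | $\chi(x_1/\delta)\chi(x_2/\delta)$ | $\delta^{2/r}$ | $\delta$ | $\delta^2$ |
| Edge | $\chi(x_1)\chi'''(x_2/\delta)$ | $\delta^{1/r}$ | $\delta^{1/2}$ | $\delta^2$ |
| Comb | $\chi(x_1)\chi(x_2)D(x_1)\cos(x_2/\delta)$ | $\delta^{1/(2r)}$ | $\delta$ | $\delta$ |

For the point and the edge, use $\|h\|_*\le\|h\|_2$. For the point, $\|Rh\|_1\lesssim\|h\|_1$. For the edge, three integrations by parts along a line give $|Rh(u,t)|\lesssim\min(1,\delta/|u_1|)^3$, and $Rh(u,\cdot)$ is supported in an interval of length $O(\delta+|u_1|)$.

For the comb, $D(x_1)\cos(x_2/\delta)$ is a sum of plane waves with frequencies $|\xi|\ge1/\delta$ and total absolute coefficient $O(1)$. After the cutoff, each wave has Radon transform $O((1+|\xi\cdot u^\perp|)^{-2})$ on a bounded range of $t$. Hence $\|Rh\|_1\lesssim\delta$.

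Next, let $A\subset Q$ be convex, with horizontal projection $J$ and longest vertical section $\ell$. Then $|A|\ge|J|\ell/2$, and

$$\Big|\int_Ah\Big|\lesssim\min(\ell,\delta)\int_JD\lesssim\sqrt{\ell\delta}\,\min\big(|J|,\ \delta+|J|\sqrt\delta\big)\lesssim\delta|A|^{1/2}.$$

This completes the table.

In each example, let $N_1$ and $N_2$ be the bounds for $\|Rh\|_1$ and $\|h\|_2$. They also hold for $(\delta^2\nabla^2)^kh$, which is a finite sum of functions of the same form. Since $\|R\Delta_jh\|_2\lesssim2^{-j/2}\|h\|_2$, Hölder's inequality gives

$$2^{j(s+1/2)}\|R\Delta_jh\|_p\lesssim2^{j(s+\kappa)}N_1^{2\kappa}N_2^{1-2\kappa}\min\big(1,(2^j\delta)^{-2k}\big).$$

Thus $\|h\|_{R^s_{p,1}}\lesssim\delta^{-s-\kappa}N_1^{2\kappa}N_2^{1-2\kappa}$.

Let $f$ be $\tau h$ divided by the tabulated bound for $\|h\|_*$. Its ridge norm is $O(\tau\delta^{-n})$ and $\|f\|_r\asymp\tau\delta^{-e}$, where $(e,n)$ is, respectively,

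$$(2\rho,\ s-\kappa),\qquad(\rho,\ s-2\kappa),\qquad(3/4+\rho/2,\ s+3/4-\kappa/2).$$

With $\delta=C\tau^{1/n}$, we obtain $f\in\mathcal F$ and $\|f\|_r\asymp\tau^{1-e/n}$. Taking $\tau=c\varepsilon/\log(1/\varepsilon)$ proves the lower bound in (i). The point and the edge also have $\|f\|_2\lesssim\tau$, so Le Cam's two-point bound with $\tau=\varepsilon$ proves the lower bound in (ii).

3.2. *Upper bounds.* By Theorem 3.2 with $a=1$, the class $\mathcal F$ is bounded in $L_r$, and also in some $L_{r_0}$ with $r_0>2$ depending only on $s,p$. Hence, for some $c>0$,

$$\Big|\int_Ah\Big|\lesssim|A|^{1/2+c},\qquad h\in\mathcal F-\mathcal F.\tag{3.3}$$

Choose $\varepsilon^{-O(1)}$ half-planes so that every half-plane differs from one of them, inside $Q$, by area at most $\varepsilon^{4+1/c}$. A *test set of order $n$* is the intersection of $Q$ with a committee of $n\le\varepsilon^{-2}$ of these half-planes. There are $\varepsilon^{-O(n)}$ such sets. With $t=C\varepsilon\sqrt{\log(1/\varepsilon)}$, the event

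$$\varepsilon|W(A)|\le\tfrac12t\sqrt{n|A|}\quad\text{for all test sets}$$

has probability at least $1-\varepsilon^2$.

Fix an $L_2$-dense sequence in $\mathcal F$ that begins with $0$. Let $\hat f$ be its first member $g$ satisfying $|Y(A)-\int_Ag|\le t\sqrt{n|A|}$ for all test sets, and let $\hat f=0$ if there is none. On the event above such a member exists, and $h=\hat f-f$ satisfies $|\int_Ah|\le2t\sqrt{n|A|}$ on test sets.

This bound extends, up to a constant, to every committee $A$. If $n>\varepsilon^{-2}$, use Cauchy–Schwarz. If $|A|\le\varepsilon^{1/c}$, use (3.3). Otherwise $A\cap Q$ differs from a test set by area at most $\varepsilon^2|A|$, and Cauchy–Schwarz handles the difference. Thus $\|h\|_\#\lesssim t$. By (3.2), the risk is $O(t^{2(1-a)}+\varepsilon^2)$ for every $a\in(\alpha_0,1]$, which proves (ii).

For (i), keep only the tests given by intersections of four half-planes. These sets are convex, and $\hat f=0$ on the same event whenever $\|f\|_*\le t/2$. So $\hat f$ is a window rule. The same argument gives $\|h\|_\diamond\lesssim t$, and (3.1) applies. □

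**4. The interpolation inequality.** The essential estimate concerns a single scale.

LEMMA 4.1. *Let $0<\delta\le1/2$, and let $h\in L_2(\mathbb R^2)$ have spectrum in $1/2\le\delta|\xi|\le2$. Suppose that $h=h'+h''$, with $V(h')\le V$ and $\|h''\|_2\le N$. For $\lambda>0$, the area $m$ of $\{x\in Q:|h(x)|>\lambda\}$ obeys*

$$\lambda m^{1/2}\lessapprox\|h\|_\diamond(V/\lambda)^{3/4}+N,\tag{4.1}$$

$$\lambda m^{1/2}\lesssim\|h\|_\#(V/\lambda)^{2/3}+N.\tag{4.2}$$

PROOF OF THEOREM 3.2. Normalize $\|h\|_{R^s_{p,\infty}}=1$. Let $(\tau,\gamma)$ be $(\|h\|_\diamond,3/4)$ for (3.1), and $(\|h\|_\#,2/3)$ for (3.2).

For $j\ge1$, put $\delta=2^{-j}$ and $G=R\Delta_jh$, so that $\|G\|_p\le B:=2^{-j(s+1/2)}$. Let $m$ be the area of $\{x\in Q:|\Delta_jh|>\lambda\}$. Say that *the point $(\rho,a)$ admits the value $\beta$* if

$$\lambda m^{1/2-\rho}\lessapprox\tau^{1-a}2^{j(\beta-as)}\quad\text{whenever }m>0.$$

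Admissible triples $(\rho,a,\beta)$ form a convex set, as one sees by taking geometric means. Put $a_*=\gamma/(\gamma+2\kappa)$. The following triples are admissible.

| Point | Value | Reason |
|---|---|---|
| $P_1=(0,0)$, $P_2=(1/2,0)$ | $1$ | (2.3) and $m\le1$ |
| $P_3=(0,p/2)$ | $p\kappa$ | (2.1), (2.3) and $\Vert G\Vert_2^2\le\Vert G\Vert_\infty^{2-p}\Vert G\Vert_p^p$ |
| $P_4=(0,1)$ | $2\kappa$ | (2.1), interpolated to $L_p\to L_2(Q)$ |
| $P_5=(\kappa,1)$ | $3\kappa$ | (2.1), interpolated to $L_p\to L_{p'}$ |
| $P_6=(1/2,1)$ | $1+\kappa$ | (2.1) |
| $P_*=(a_*\kappa,a_*)$ | $3a_*\kappa$ | Lemma 4.1 |

To check the last row, split $G$ according to whether $|G|>z$. By (2.1), the lemma applies to $\Delta_jh$ with

$$V=C2^{2j}B^pz^{1-p},\qquad N=C2^{j/2}B^{p/2}z^{1-p/2}.$$

These satisfy $V^{2\kappa}N^{1-2\kappa}=C2^{j(3\kappa-s)}$. Choose $z$ so that $N=\tau(V/\lambda)^\gamma$. Eliminating $V$ and using $\lambda m^{1/2}\lessapprox N$ gives

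$$\lambda m^{1/2-a_*\kappa}\lessapprox\tau^{1-a_*}2^{ja_*(3\kappa-s)},$$

as claimed.

The rectangle $[0,1/2]\times[0,1]$ is covered by the convex hulls of $P_1P_2P_3$, $P_3P_4P_5P_*$, $P_5P_6P_2P_*$ and $P_2P_3P_*$. When $\gamma=3/4$, the values at their vertices agree, respectively, with

$$1-a,\qquad \rho+2a\kappa,\qquad 2\rho+a\kappa,\qquad \tfrac34(1-a)+\tfrac12(\rho+a\kappa).$$

When $\gamma=2/3$, the last function is replaced by $1-a$. Every point therefore admits the maximum of these functions. That maximum is less than $as$ exactly when $a>\alpha$, or $a>\alpha_0$ in the second case.

For $r<\infty$, increase $\rho$ slightly to pass from a weak-type bound to a bound in $L_r(Q)$. In all cases we obtain $\|\Delta_jh\|_{L_r(Q)}\lesssim\tau^{1-a}2^{-cj}$ with $c>0$. Finally, $\|\Delta_0h\|_\infty\lesssim\min(\tau,1)$ by (2.3) and Radon inversion. Sum over $j$. □

**5. Level sets.** We now prove Lemma 4.1. If $V\le\lambda/2$, both assertions follow from Chebyshev's inequality for $h''$. Assume therefore that $V>\lambda/2$.

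5.1. *Committees.* Matoušek (1995) proved that a set system on $n$ elements with quadratic shatter function has discrepancy $O(n^{1/4})$. Repeated halving of a large sample gives a standard consequence. For every probability $P$ on half-planes and $0<\eta<1$, there are $n\lesssim\eta^{-4/3}$ half-planes with

$$\sup_x\Big|P(x\in H)-n^{-1}\sum_i1_{H_i}(x)\Big|\le\eta.$$

Ma, Siegel and Xu (2022) used this theorem for uniform approximation by networks.

Since $-1_H=1_{H^c}-1$, the function $h'$ is a constant plus at most $2V$ times some $P(x\in H)$. Taking $\eta=\lambda/(16V)$ yields a committee $A$ of order $n\lesssim(V/\lambda)^{4/3}$ with

$$\{h'>\lambda/2\}\subset A\subset\{h'>\lambda/4\}.$$

Its area is finite because $h'\in L_2$, and

$$\lambda|A|/4\le\int_Ah'\le\|h\|_\#\sqrt{n|A|}+N\sqrt{|A|}.$$

Treat $-h'$ in the same way, and apply Chebyshev's inequality to $h''$. This proves (4.2).

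5.2. *Why incidences?* Up to constants, the comb occupies $n=\delta^{-3/2}$ cells and is made of $n$ ridgelets, with $n^{4/3}$ incidences between them. This is the Szemerédi–Trotter exponent. The corresponding upper bound is as follows, where $|\cdot|$ denotes the total mass of a measure.

THEOREM 5.1. *Let $\mu$ be a finitely supported measure on $[0,1)^2$, and $\nu$ one on lines with slopes in $[0,1)$. Let $0\le b(x,T)\le\mu(x)\nu(T)$ vanish unless $\operatorname{dist}(x,T)\le\delta$. Suppose that, for every interval $J$ of length at least $\delta$,*

$$\sum_{T:\,\operatorname{slope}(T)\in J}b(x,T)\le K_1\mu(x)|J|^{1/2},\qquad
\sum_{x:\,x_1\in J}b(x,T)\le K_2\nu(T)|J|^{1/2}.$$

*Then*

$$|b|^5\lessapprox\delta\,K_1^2K_2^2\,|\mu|^3|\nu|^3.$$

This theorem concerns positive weights, whereas a window average may be small through cancellation. To connect the two, we pass from points to lines through a layered graph of wave packets, as in a butterfly algorithm. A fixed point on that graph will supply weights satisfying both hypotheses at once.

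5.3. *Wave packets.* Put $\tau=\|h\|_\diamond$. By (2.2), $\|h\|_\infty\lesssim\tau/\delta$, so we may assume that $\delta$ is small. Splitting $h$ with two smooth multipliers, and exchanging the coordinates if necessary, we may also assume $\delta|\xi_2|\ge1/4$ on its spectrum.

Choose even smooth functions $v,w$ with values in $[0,1]$ such that:

- $v$ is supported in $[-1,1]$ and $\sum_kv(\cdot+k)^2=1$;
- $w$ is supported in $1/8\le|t|\le3$ and equals $1$ on $1/4\le|t|\le2$.

Define $\hat\phi(\xi)=w(\xi_2)v(\xi_1/\xi_2)$. For $0\le i\le L$, put $\theta_i=\delta^{i/L}$ and $\ell_i=\delta/\theta_i$. Layer $i$ consists of the packets

$$\phi_Z(x)=(\ell_i\delta)^{-1/2}\phi\Big(\frac{x_1}{\ell_i}-n_1,\ \frac{x_2-\vartheta x_1}{\delta}-n_2\Big),\qquad \vartheta\in\theta_i\mathbb Z,\quad n\in\mathbb Z^2.$$

We call the arguments of $\phi$ the *coordinates* of $Z$, their origin its *center*, and $\vartheta$ its *slope*.

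By Poisson summation, each layer has frame operator equal to the multiplier $w(\delta\xi_2)^2$. Hence each layer satisfies Bessel's inequality and reproduces $h=\sum_Zh_Z\phi_Z$, where $h_Z=\langle h,\phi_Z\rangle$. By (2.2), $|h_Z|\lesssim\tau$.

Between layers $i$ and $i+1$, put $M(Z,Z')=\langle\phi_Z,\phi_{Z'}\rangle$. This matrix has norm at most $1$, and $h_Z=\sum_{Z'}M(Z,Z')h_{Z'}$. Its entries vanish unless $|\vartheta-\vartheta'|\le2\theta_i$. In that case the change of coordinates from $Z$ to $Z'$ has bounded linear part, so for every $A$,

$$|M(Z,Z')|\le C_A\delta^{1/(2L)}(1+|z|)^{-A},$$

where $z$ is the center of $Z$ in the coordinates of $Z'$.

Write $Z\to Z'$ if $|\vartheta-\vartheta'|\le2\theta_i$ and $|z|\le\Gamma$. We can choose $\Gamma=\delta^{-o(1)}$, independently of $L$, so that the other entries have absolute row and column sums at most $\delta^{10}$. The retained matrix has norm at most $2$ and entries bounded by $k=C\delta^{1/(2L)}$. Now let $L$ tend to infinity with $1/\delta$, so slowly that $(L\Gamma)^L\approx1$.

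Let $\mathcal Z_0$ consist of the packets in layer $0$ with $|\vartheta|\le9$ and center within distance $1$ of $Q$. Let $\mathcal Z_i$ consist of those in layer $i$ reachable from $\mathcal Z_0$. Along a path $Z_0\to\cdots\to Z_L$ with centers $x^i$ and slopes $\vartheta_i$, summing the increments gives

$$|\vartheta_i-\vartheta_L|\le4\theta_i,\qquad |x_1^i-x_1^0|\le L\Gamma\ell_i,\qquad \operatorname{dist}(x^i,T)\le5L\Gamma\delta.\tag{5.1}$$

Here $T$ is the line through $x^L$ with slope $\vartheta_L$. In particular, $\#\mathcal Z_i\lessapprox\delta^{-2}$.

Let $g$ equal $\operatorname{sgn}h$ on the level set and zero elsewhere. In layer $0$, $h_Z$ vanishes if $|\vartheta|>9$, and packets far from $Q$ contribute negligibly. Therefore

$$\lambda m\le\sum_{\mathcal Z_0}g_Zh_Z+C\tau m^{1/2},\qquad \sum_{\mathcal Z_0}g_Z^2\le m,\qquad \sum_{\mathcal Z_0}|g_Z|\lesssim m/\delta.\tag{5.2}$$

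At the other end,

$$\sum_{\mathcal Z_L}|h'_Z|\lessapprox\delta^{1/2}V.\tag{5.3}$$

It suffices to check this for $h'=1_H$. By the projection-slice theorem, $\int_H\phi_Z=0$ unless the slope of $\partial H$ is within $\delta$ of $\vartheta$. Since $\int\phi=0$, the integral is also $O(\delta^{1/2}(1+t)^{-2})$, where $t$ is the distance from the center to $\partial H$ in the coordinates of $Z$. Sum over $n_2$, at most three slopes, and $\lessapprox1$ values of $n_1$.

5.4. *A fixed point.* Fix $\zeta>0$. Given weights $\omega(Z)\in[0,1]$, define forward and backward flows by

$$F(Z)=|g_Z|\ \text{ on }\mathcal Z_0,\qquad F(Z')=k\sum_{Z\to Z'}\omega(Z)F(Z),$$

$$B(Z)=|h'_Z|\ \text{ on }\mathcal Z_L,\qquad B(Z)=k\sum_{Z\to Z'}\omega(Z')B(Z').$$

The graph is finite and the flows are continuous in $\omega$. Brouwer's theorem therefore gives weights with

$$\omega(Z)=1/\max\{1,\ F(Z)/\zeta,\ B(Z)/\tau\}.$$

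Thus $\omega F\le\zeta$ and $\omega B\le\tau$, with equality in at least one of them wherever $\omega<1$.

Give a path the mass $|g_{Z_0}|\,|h'_{Z_L}|\,k^L\prod_{i=0}^L\omega(Z_i)$. Let $b(Z_0,Z_L)$ be the total mass of the paths with these endpoints. For every $i$,

$$|b|=\sum_{\mathcal Z_i}\omega FB.\tag{5.4}$$

We apply Theorem 5.1 to the points $x^0$ and lines $T$, with $\mu(Z_0)=|g_{Z_0}|$ and $\nu(Z_L)=\delta^{1/2}|h'_{Z_L}|$. In each of the following counts, (5.1) and the definition of an arrow leave $(L\Gamma)^{O(1)}$ choices per layer, hence $\lessapprox1$ choices altogether.

1. Given both endpoints, there are $\lessapprox1$ paths. Thus $b\lessapprox\mu\nu$.
2. Given $Z_0$ and an interval of length $\theta_i$ containing $\vartheta_L$, there are $\lessapprox1$ initial parts $(Z_0,\dots,Z_i)$. Each carries mass at most $|g_{Z_0}|k^i\tau\lessapprox\tau\mu(Z_0)\theta_i^{1/2}$.
3. Given $Z_L$ and an interval of length $\ell_i$ containing $x_1^0$, there are $\lessapprox1$ terminal parts $(Z_i,\dots,Z_L)$. Each carries mass at most $\zeta k^{L-i}|h'_{Z_L}|\lessapprox\zeta\delta^{-1/2}\nu(Z_L)\ell_i^{1/2}$.

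Intermediate lengths cost a factor $\delta^{-1/L}\approx1$. After a fixed affine normalization, the theorem applies at thickness $\approx\delta$, with $K_1\approx\tau$ and $K_2\approx\zeta\delta^{-1/2}$. By (5.2) and (5.3),

$$|b|^5\lessapprox(mV)^3\tau^2\zeta^2.\tag{5.5}$$

5.5. *Proof of* (4.1). We now send the signed coefficients of $g$ through the graph. Start with $c_Z=g_Z$ on $\mathcal Z_0$. At each node, let $\tilde c_Z$ be $c_Z$ clipped to $[-\omega F,\omega F]$, and put

$$c_{Z'}=\sum_{Z\to Z'}M(Z,Z')\tilde c_Z.$$

By induction, $|c_Z|\le F(Z)$ and $\sum_{\mathcal Z_i}c_Z^2\le4^im\lessapprox m$.

Clipping occurs only where $\omega<1$. If $\omega F=\zeta$, then $|c_Z-\tilde c_Z|\le c_Z^2/\zeta$. If $\omega B=\tau$, then $\tau|c_Z-\tilde c_Z|\le\tau F=\omega FB$. By (5.4),

$$\sum_{\mathcal Z_i}|c_Z-\tilde c_Z|\,|h_Z|\lessapprox\tau m/\zeta+|b|.$$

For $i<L$, the sums $\sum_{\mathcal Z_i}\tilde c_Zh_Z$ and $\sum_{\mathcal Z_{i+1}}c_Zh_Z$ differ by at most $C\delta^{10}\tau\sum|\tilde c_Z|\lessapprox\tau m^{1/2}$. In the last layer, split $h=h'+h''$. By (5.4) and Bessel's inequality,

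$$\Big|\sum_{\mathcal Z_L}\tilde c_Zh_Z\Big|\lessapprox|b|+Nm^{1/2}.$$

Telescoping from (5.2) gives

$$\lambda m\lessapprox\tau m/\zeta+|b|+(N+\tau)m^{1/2}.$$

Choose $\zeta\approx\tau/\lambda$ large enough to absorb the first term. Then either $\lambda m^{1/2}\lessapprox N+\tau$, or (5.5) gives

$$(\lambda m)^5\lessapprox(mV)^3\tau^4\lambda^{-2}.$$

Since $V>\lambda/2$, either alternative implies (4.1). □

**6. Discussion.**

6.1. *The size of the loss.* Our results concern exponents, and we have not determined the factors $\varepsilon^{o(1)}$. The loss is a true power, though it can be a small one. Over $\mathcal S_{\mathrm H}$ it is largest at $r=10/3$, where the exponent falls from $24/40$ to $23/40$. Polynomially many linear tests thus come within $1/40$ of the optimal exponent for every finite $r$.

6.2. *Other tests and other dimensions.* Sinusoids would detect this particular comb. We do not know whether some polynomial-size family of linear tests can replace the exponentially many committees. The proof of (4.1) uses a planar incidence theorem, and higher dimensions are left open.

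## APPENDIX

We prove Theorem 5.1. A nonempty $\Delta$-separated set $E$ is a *$(\Delta,t,K)$-set* if every ball of radius $\varrho\ge\Delta$ contains at most $K\varrho^t\#E$ of its points. The following is Theorem 4.1 of Ren and Wang (2023), with tubes recorded by slope and intercept.

THEOREM A.1. *Given $0<\sigma\le1$, $0<t\le2$ and $\epsilon>0$, there is $\eta>0$ such that the following holds for small $\Delta$. Let $E\subset[0,1]^2$ be a $(\Delta,t,\Delta^{-\eta})$-set. For each $x\in E$, let $D_x\subset[0,1]$ be a $(\Delta,\sigma,\Delta^{-\eta})$-set with at least $M$ elements. Then the $\Delta$-covering number of $\{(\vartheta,x_2-\vartheta x_1):x\in E,\ \vartheta\in D_x\}$ is at least*

$$M\Delta^{\epsilon-\min\{t,\,(\sigma+t)/2,\,1\}}.$$

Suppose that Theorem 5.1 fails by a fixed power of $\delta$ along a sequence $\delta\to0$. We may take $\delta$ dyadic and $|\mu|=|\nu|=1$. Round coordinates, slopes and intercepts down to multiples of $\delta$, adding the weights of merged objects. Let $(X,T)$ have law $b/|b|$, write $X=(x_1,x_2)$, and let $\vartheta$ be the slope of $T$.

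*Boxes.* Let $[z]_u$ denote $z$ rounded down to a multiple of $\delta^u$, with exponents adjusted so that all scales are dyadic. For $u+v\le1$, put

$$Z=Z_{u,v}=\big([x_1]_u,\ [\vartheta]_v,\ [x_2-[\vartheta]_vx_1]_{u+v}\big).$$

Given $Z=(z_1,z_2,z_3)$, apply the affine map

$$x\longmapsto\big(\delta^{-u}(x_1-z_1),\ \delta^{-u-v}(x_2-z_2x_1-z_3)\big).$$

It takes $X$ to a point $X'\in[0,1)^2$. It takes $T$ to a line $T'$ of slope $\vartheta'\in[0,1)$ passing within $O(\delta^{1-u-v})$ of $X'$. For $w\le1-u-v$, let $X'_w$ and $T'_w$ be their roundings at scale $\delta^w$. Substitution gives two facts, in which "determines" means up to a bounded number of choices.

(a) The variables $(Z,X'_w)$ and $Z_{u+w,v}$ determine each other. So do $(Z,T'_w)$ and $Z_{u,v+w}$.

(b) The variable $(X,[\vartheta]_v)$ determines $(Z,X'_w)$, and $(T,[x_1]_u)$ determines $(Z,T'_w)$.

*Uniformity.* Consider the variables $(Z_{u,v},X'_w,[\vartheta']_{w'})$ and $(Z_{u,v},T'_w)$, with parameters in a grid containing $0$. Let the mesh tend to zero so slowly that there are $n\le\log\log(1/\delta)$ variables. Each takes $\delta^{-O(1)}$ values. We can condition on an event of probability $\approx1$ so that the attained values of each variable have equal probabilities, up to factors $\approx1$.

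To see this, discard values of probability below a large fixed power of $\delta$. Sort the remaining outcomes by the dyadic sizes $p_1,\dots,p_n$ of the probabilities of their values. One class has probability $\pi\ge(C\log(1/\delta))^{-n}$. Within it, repeatedly delete any value of the $i$th variable whose remaining mass is less than $\pi p_i/(2n)$. At most $\pi/2$ is deleted, and the rest is the required event.

We work with this conditional law. Let $\mathsf H$ and $\mathsf I$ denote the limits of entropy and mutual information divided by $\log(1/\delta)$. Changing a scale parameter by $w$ changes the normalized quantities by $O(w)+o(1)$. So, along a subsequence, the limits exist uniformly in the parameters and are Lipschitz. Put

$$\Phi(u)=\mathsf H([x_1]_u\mid T),\qquad \Psi(v)=\mathsf H([\vartheta]_v\mid X).$$

The conditional law is $\lessapprox b/|b|$. By Gibbs' inequality, the three bounds assumed on $b$ give

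$$\delta^{-\mathsf I(X;T)}\lessapprox\frac1{|b|},\qquad
\delta^{\Psi(v)-v/2}\lessapprox\frac{K_1}{|b|},\qquad
\delta^{\Phi(u)-u/2}\lessapprox\frac{K_2}{|b|}.\tag{A.1}$$

LEMMA A.2. *Let $0\le\sigma\le1/2$. Suppose that $\Phi(u+w)-\Phi(u)\ge\sigma w$ and $\Psi(v+w)-\Psi(v)\ge\sigma w$ for all $0\le w\le1-u-v$. Then, for these $w$,*

$$\mathsf I(X;T\mid Z_{u,v})\ge2\sigma w+\max\big\{\mathsf I(X;T\mid Z_{u+w,v}),\ \mathsf I(X;T\mid Z_{u,v+w})\big\}.$$

PROOF. Put $I(w)=\mathsf I(X'_w;T'_w\mid Z)$ and $e(w)=\mathsf H(X'_w\mid Z)$. By the chain rule, data processing and (a), it suffices to prove $I(w)\ge2\sigma w$. We may assume $\sigma>0$. By (b), for $w'\le w$,

$$\mathsf H([\vartheta']_{w'}\mid Z,X'_w)\ge\sigma w',\qquad e(w)-I(w)=\mathsf H(X'_w\mid Z,T'_w)\ge\sigma w.\tag{A.2}$$

Suppose that $e(w)\ge tw$ for all $w$, where $\sigma\le t\le3\sigma$. By (A.2), this holds for $t=\sigma$. Fix $w>0$ and a value of $Z$, and put $\Delta=\delta^w$. By uniformity, the values of $X'_w$ form a $(\Delta,t,\Delta^{-o(1)})$-set. At each of them, the values of $[\vartheta']_w$ form a $(\Delta,\sigma,\Delta^{-o(1)})$-set, by (A.2). Its cardinality is $\approx\delta^{-\mathsf H(T'_w\mid Z,X'_w)}$, because a point and a slope determine a line.

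Each resulting line is within $O(\Delta)$ of a value of $T'_w$, and there are $\approx\delta^{-\mathsf H(T'_w\mid Z)}$ such values. Theorem A.1 gives $I(w)\ge(\sigma+t)w/2$. By (A.2), we may now replace $t$ by $(3\sigma+t)/2$. Iteration takes $t$ to $3\sigma$ and proves the claim. □

LEMMA A.3. *We have*

$$\mathsf I(X;T)\ge1-\max_{0\le u\le1}\big(u-2\Phi(u)\big)-\max_{0\le v\le1}\big(v-2\Psi(v)\big).$$

PROOF. Fix an integer $n$, and put $\sigma_i=i/(2n)$ for $0\le i\le n$. Let $u_i$ and $v_i$ be the largest minimizers on $[0,1]$ of $\Phi(u)-\sigma_iu$ and $\Psi(v)-\sigma_iv$. Both sequences are nondecreasing. Follow the staircase

$$(0,0),\ (u_0,0),\ (u_0,v_0),\ (u_1,v_0),\ (u_1,v_1),\ \dots,\ (u_n,v_n),\ (1,v_n),$$

stopping as soon as it reaches $u+v=1$. Its total length is then $1$.

Lemma A.2 applies with $\sigma=0$ to the first two steps. It applies with $\sigma=\sigma_i$ to the steps from $(u_i,v_i)$ to $(u_{i+1},v_{i+1})$, and with $\sigma=1/2$ to the final step. Since $Z_{0,0}$ is constant, summing gives

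$$1-\mathsf I(X;T)\le u_0+v_0+\sum_{i<n}(1-2\sigma_i)(u_{i+1}-u_i+v_{i+1}-v_i).$$

Minimality gives $\Phi(u_0)=0$ and $\Phi(u_{i+1})-\Phi(u_i)\le\sigma_{i+1}(u_{i+1}-u_i)$, and likewise for $\Psi$. The right-hand side is therefore at most

$$u_n-2\Phi(u_n)+v_n-2\Psi(v_n)+2/n.$$

Let $n\to\infty$. □

Combining Lemma A.3 with (A.1) gives

$$\delta^{-1}\lessapprox|b|^{-1}(K_1/|b|)^2(K_2/|b|)^2.$$

This contradicts the choice of the sequence and proves Theorem 5.1. □
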